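# A square-root law for active prediction in Ising ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a graph are labeled by a sample from a known Ising model, and we may observe a few labels before predicting the rest. For the ferromagnetic chain, Mahalanabis and Štefankovič showed that choosing the observations adaptively squares the prediction error. We prove that no ferromagnet, on any graph and at any temperature, allows an essentially larger gain. If an adaptive strategy has error $\varepsilon$ with $B$ queries, then a non-adaptive strategy has error $O(\varepsilon^{1/2-\eta}/\eta)$ with $O(B/\eta)$ queries. With a larger budget $t$ the error is at most $\varepsilon+B\sqrt\varepsilon/t$, up to powers of $\ln(1/\varepsilon)$, and this tradeoff is optimal. The strategy can be found in polynomial time: it solves a $k$-median problem and copies the label of the nearest queried vertex. The proof rests on a structural theorem, which says that if the spins of a set are firmly held in place by one another, then two of them are strongly correlated.

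## 1 Introduction

Suppose that the labels of the vertices of a graph have a known joint distribution, and that we can afford to observe only $B$ of them. We want to predict the others with few mistakes. The observed vertices can be fixed in advance, or each can be chosen after seeing the earlier answers. Fixed observations can be made in parallel, while an adaptive strategy is a decision tree that may have exponential size. We would therefore like to know how much adaptivity is worth, and whether a simple strategy can compete with the best one.

Mahalanabis and Štefankovič [22] raised these questions and answered them for one example, the ferromagnetic Ising chain. On a chain of length $L\ge1$ (in their continuous limit) the optimal non-adaptive error is of order $L/B$ and the optimal adaptive error is of order $(L/B)^2$. They asked what happens on more general graphs, and whether good strategies can be computed.

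A general graph might be expected to reward adaptivity much more, since early answers could point to any one of many places to look next. Indeed, a single antiferromagnetic edge makes the gap exponential (Remark 2). We show that among ferromagnets the chain is already the extreme case. Our bounds do not depend on the size of the graph, its degrees, or its couplings. They are attained by a strategy that uses only pair correlations and never computes a posterior distribution.

The proof studies the free energy of a domain wall that splits a set of vertices in two, with all other spins summed out. We show that at every temperature this quantity keeps several properties of the cut function of a graph. Extremal arguments about edge connectivity then become available, and they produce the exponent $1/2$.

### 1.1 Related work

The closest work is [22], which also shows that finding an optimal strategy in a general graphical model is NP-hard. Our first step, comparing a strategy with the outcome in which all answers agree, is their lower bound for the chain. Krause and Guestrin give optimal algorithms for chain models [19], and approximation algorithms for maximizing information gain [18]. An approximation of the gain does not control a small residual error. Subset selection for Gaussian fields is studied in [23]; there the conditional variances do not depend on the answers, so adaptivity does not help. Jun and Nowak [15] study greedy query rules under an Ising prior. Approximating posteriors for such a prior is #BIS-hard in the worst case [9].

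The papers [4, 6, 11, 17] consider adversarial labelings, or edge failures, with a bounded number of cut edges. A sample from a ferromagnet can cut arbitrarily many edges and still be easy to predict, so these results do not compare a strategy with the adaptive optimum.

Several ideas in the proofs come from elsewhere. Inequality (3) is classical for cuts of graphs [20], and its consequence (4) is the monogamy inequality that Hayden, Headrick and Maloney [13] proved for minimal surfaces. We prove it at positive temperature with the four-replica variables of Ellis and Monroe [7]. Proposition 3 is an analogue of Karger's cut-counting bound [16], proved by counting edges of one-inclusion graphs [12]. The walk in Proposition 4 is a version of the backbone exploration of random currents [2]. At zero temperature Theorem 2 follows from the Gomory–Hu tree [10]; our proof instead takes a minimal counterexample in the manner of Mader [21]. The partition in Proposition 7 resembles the strength decomposition of [3].

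## 2 The model

Let $G=(V,E)$ be a finite graph with couplings $J_e>0$. The *ferromagnet* on $G$ is the distribution on $\sigma\in\{-1,+1\}^V$ given by

$$P(\sigma)\propto\exp\Big(\sum_{xy\in E}J_{xy}\sigma_x\sigma_y\Big).$$

Fix a probability measure $\mu$ on $V$ (in [22] it is uniform). A strategy queries spins of a sample $\sigma$ and outputs a prediction $\hat\sigma$. Its *error* is $\sum_v\mu(v)P(\hat\sigma_v\ne\sigma_v)$. Let $\mathrm{AD}(B)$ and $\mathrm{NA}(B)$ be the least errors of adaptive and of non-adaptive strategies with at most $B$ queries.

The function $d(u,v)=P(\sigma_u\ne\sigma_v)$ is a metric on $V$. A *nearest neighbor strategy* queries a fixed nonempty set $S$ and gives each vertex the spin of its nearest vertex in $S$. The least error of such a strategy is the optimum of a $k$-median problem,

$$\mathrm{NN}(t)=\min_{1\le|S|\le t}\ \sum_v\mu(v)\,d(v,S).$$

Clearly $\mathrm{AD}(t)\le \mathrm{NA}(t)\le \mathrm{NN}(t)$.

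**Question 1** *If $\mathrm{AD}(B)\le\varepsilon$, how large can $\mathrm{NA}(t)$ and $\mathrm{NN}(t)$ be?*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $B\ge1$ and $0<\varepsilon\le1/e$, and consider any ferromagnet with $\mathrm{AD}(B)\le\varepsilon$.*

*(a) For every $0<\eta\le1/2$,*

$$\mathrm{NN}(CB/\eta)\le \frac C\eta\,\varepsilon^{1/2-\eta}.$$

*(b) For every $t\ge CB\ln^3(1/\varepsilon)$,*

$$\mathrm{NN}(t)\le C\Big(\varepsilon\ln^2(1/\varepsilon)+\frac{B\sqrt\varepsilon}{t}\ln^5(1/\varepsilon)\Big).$$

The proof is deferred to Section 5. Taking $\eta$ of order $1/\ln(1/\varepsilon)$ in (a) gives error $O(\sqrt\varepsilon\ln(1/\varepsilon))$ with $O(B\ln(1/\varepsilon))$ queries.

**Corollary 1.** *Given a ferromagnet, $\mu$, a budget $t$ and $\zeta>0$, a randomized algorithm finds, with high probability, a nearest neighbor strategy with at most $t$ queries and error $O(\mathrm{NN}(t)+\zeta)$. It runs in time polynomial in the input size and $1/\zeta$.*

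Thus the bounds of Theorem 1 are achieved efficiently, without knowing $B$, $\varepsilon$ or $\eta$.

**Proof:** Draw $O(\zeta^{-2}\ln(2|V|))$ approximate samples with the polynomial-time sampler of [14, 24]. The empirical disagreement frequencies satisfy the triangle inequality, and with high probability they are all within $\zeta$ of $d$. Apply to them the constant-factor approximation for weighted metric $k$-median [5]. ■

*Remark 1 (sharpness).* By Propositions 2 and 4 of [22], a chain of length $L\ge1$ has $\mathrm{AD}(B)=O((L/B)^2)$, and $\mathrm{NA}(t)=\Omega(L/t)$ for $t\ge L$. Suppose $B\sqrt\varepsilon$ exceeds a large constant, and let $L$ be a small constant times $B\sqrt\varepsilon$. For any given $t\ge B$, a fine discretization has $\mathrm{AD}(B)\le\varepsilon$ and $\mathrm{NA}(t)=\Omega(B\sqrt\varepsilon/t)$. A large star whose leaves disagree with the center with probability $\varepsilon$ has $\mathrm{AD}(1)\le\varepsilon$ and $\mathrm{NA}(t)\ge\varepsilon/2$. So the exponent $1/2$ in (a) is optimal, and both terms of (b) are optimal up to the logarithms.

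*Remark 2 (the signs matter).* Take a path with couplings $\beta$ and put external fields $+2\beta$ and $-2\beta$ at its ends. Let $\beta$, and then the number of vertices, tend to infinity. The sample has one sign change, at a uniformly random place. Binary search has error $O(2^{-B})$, while $t$ fixed queries have error at least $1/(4(t+1))$. The same happens, with one more adaptive query, if the fields are replaced by an edge of coupling $-2\beta$ between the ends.

*Remark 3 (fields of one sign).* Theorem 1 extends to nonnegative external fields. Represent the fields by edges to a new vertex $g$ with $\mu(g)=0$. The model with fields is the law of $(\sigma_g\sigma_v)_{v\in V}$, so an adaptive strategy for it can be simulated with one extra query. In the resulting nearest neighbor strategy, $g$ is an observed vertex with spin $+1$.

## 3 Domain walls in ferromagnets

Logarithms and entropies are natural, and implied constants are absolute. We write $U-v$ and $U+v$ for deleting and adding a vertex, and $f(v)$ for $f(\{v\})$. A subset of $U$ is *nontrivial* if it is neither $\emptyset$ nor $U$.

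We use two classical facts. The first is Griffiths' comparison inequality (see [8]): for all $U,R\subseteq V$ and $\xi\in\{-1,+1\}^U$,

$$\Big|\mathbf E\Big[\prod_{x\in R}\sigma_x\,\Big|\,\sigma_U=\xi\Big]\Big|\le \mathbf E\Big[\prod_{x\in R}\sigma_x\,\Big|\,\sigma_U\equiv+1\Big].\tag{1}$$

The second follows from the four functions theorem [1]: summing a log-supermodular function on $\{0,1\}^n$ over some of its coordinates gives a log-supermodular function.

For nonempty $U\subseteq V$ and $A\subseteq U$, let $Z_U(A)$ be the total weight of the configurations that equal $-1$ on $A$ and $+1$ on $U\setminus A$. The *domain wall free energy* is

$$f_U(A)=\ln\frac{Z_U(\emptyset)}{Z_U(A)}.$$

In particular, $f_U(v)$ is the log-odds of $\sigma_v=+1$ given that the rest of $U$ is $+1$.

Fix $r\in U$, and let $\mathbf A_U=\{v\in U:\sigma_v\ne\sigma_r\}$. The entropy of this random set is $H(U):=H(\sigma_U)-\ln2$. For $A\subseteq U-r$ we have $P(\mathbf A_U=A)=P(\mathbf A_U=\emptyset)e^{-f_U(A)}\le e^{-f_U(A)}$. Hence

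$$\mathbf E f_U(\mathbf A_U)\le H(U).\tag{2}$$

Call a function $g$ on the subsets of $U$ *monogamous* if $g(\emptyset)=0$, $g(A)=g(U\setminus A)$ for all $A$, and for all $A_1,A_2,A_3\subseteq U$,

$$\begin{aligned}g(A_1)+g(A_2)+g(A_3)\ge{}& g((A_1\cap A_2)\setminus A_3)+g((A_1\cap A_3)\setminus A_2)\\&+g((A_2\cap A_3)\setminus A_1)+g(A_1\cup A_2\cup A_3).\end{aligned}\tag{3}$$

**Proposition 1.** *In every ferromagnet, $f_U$ is monogamous.*

**Proof:** The first two conditions are clear. Write $Z_U(\emptyset)Z_U(A_1)Z_U(A_2)Z_U(A_3)$ as a sum over four configurations. Each vertex $x$ then carries a vector $s_x\in\{-1,+1\}^4$. Apply to each vector the orthogonal map

$$\rho=\tfrac12\,(s_1+s_2+s_3+s_4,\ \ s_1+s_2-s_3-s_4,\ \ s_1-s_2+s_3-s_4,\ \ -s_1+s_2+s_3-s_4).$$

The sixteen possible images are the eight vectors $\pm2e_i$ and the eight sign vectors whose coordinates have product $+1$. The latter form a group under coordinatewise multiplication. So every monomial in the coordinates of $\rho$ has a nonnegative sum over the sixteen images.

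The weight of the four configurations is $\exp(\sum J_{xy}\,\rho_x\cdot\rho_y)$. Expand the exponential and sum over the vertices outside $U$. The result is a power series with nonnegative coefficients in the coordinates of the vectors $\rho_u$, $u\in U$. It does not decrease when these coordinates are replaced by their absolute values. This replacement acts on $s_u$ as follows.

| $u$ belongs to | $s_u$ before | $s_u$ after |
|---|---|---|
| none of the $A_i$ | $(+,+,+,+)$ | $(+,+,+,+)$ |
| $A_1,A_2$ only | $(+,-,-,+)$ | $(-,+,+,-)$ |
| $A_1,A_3$ only | $(+,-,+,-)$ | $(+,-,+,-)$ |
| $A_2,A_3$ only | $(+,+,-,-)$ | $(+,+,-,-)$ |
| one or three of the $A_i$ | odd number of $-$ | $(+,+,+,-)$ |

The four new boundary conditions are given by the four sets on the right of (3). Divide by $Z_U(\emptyset)^4$ and take logarithms. ■

We record some formal consequences for a monogamous $g$. Taking $A_3=\emptyset$ shows that $g$ is submodular, and hence nonnegative by symmetry. For disjoint sets put $I(A:A')=g(A)+g(A')-g(A\cup A')\ge0$. Applying (3) to the pairwise unions of three disjoint sets gives

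$$I(A:A'\cup A'')\ge I(A:A')+I(A:A'').\tag{4}$$

Since $I(A:U\setminus A)=2g(A)$, it follows that

$$\sum_{v\in U\setminus A}I(A:v)\le2g(A).\tag{5}$$

Define the *frustration* of $v$ by $\varphi_v(A)=g(v)+g(A)-g(A\triangle\{v\})$. It equals $I(A:v)$ if $v\notin A$, and $I(U\setminus A:v)$ if $v\in A$. Therefore

$$\varphi_v(A)\ge0,\qquad\sum_{v\in U}\varphi_v(A)\le4g(A).\tag{6}$$

Nonnegative combinations of monogamous functions are monogamous. So is the function $A\mapsto g(A\cap U)$ on a larger ground set. So is the *projection* of $g$ to $W\subseteq U$, defined by $A\mapsto\min\{g(A'):A'\cap W=A\}$; to see this, apply (3) to the three minimizers. The indicator that $A$ separates two given vertices is monogamous, by Proposition 1 for a single edge.

Next we compare $f_U$ for different sets $U$. We write $I_U$ for the function $I$ of $f_U$.

**Proposition 2.** *Let $\emptyset\ne X\subseteq U$.*

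*(i) $f_X(A\cap X)\le f_U(A)$ for $A\subseteq U$.*

*(ii) $2f_X(A)\ge I_U(A:X\setminus A)$ for $A\subseteq X$.*

*(iii) $\sum_{v\in X}\big(f_U(v)-f_X(v)\big)\le f_U(X)$.*

*(iv) Let $u\in U$ and $x=f_U(u)$. For $v\in U-u$,*

$$f_U(v)-f_{U-u}(v)=\psi_x(I_U(u:v)),\qquad\text{where }\ \psi_x(y)=\ln\frac{1+e^{y-x}}{1+e^{-x}}.$$

*After omitting at most one $v$, these differences sum to at most $2$.*

**Proof:** (i) By (1), the conditional probability of either value of a spin, given any values of some other spins, is at most the probability of $+1$ given that those spins are all $+1$. Apply this to the vertices of $U\setminus X$ one at a time.

(ii) Put $A'=X\setminus A$ and $I=I_U(A:A')$. For $Y\subseteq U\setminus X$, inequality (4) gives $I_U(A:A'\cup Y)-I_U(A:Y)\ge I$, that is,

$$f_U(A\cup Y)+f_U(A'\cup Y)-f_U(Y)-f_U(X\cup Y)\ge I.$$

Treat $A$ and $A'$ as two binary coordinates, and subtract $I/2$ from $f_U$ when exactly one of them is present. All mixed second differences remain nonpositive, so the new function is submodular. Exponentiate its negative and sum over $Y$. Log-supermodularity of the sum says that $e^IZ_X(A)Z_X(A')\le Z_X(\emptyset)Z_X(X)$, which is (ii).

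(iii) For $v\in X$, symmetry gives $2f_U(v)=I_U(v:X-v)+I_U(v:U\setminus X)$. By (ii), $f_U(v)-f_X(v)\le\frac12I_U(v:U\setminus X)$. Sum over $v$ and use (5).

(iv) The formula follows from $Z_{U-u}(A)=Z_U(A)+Z_U(A+u)$. By (5) the numbers $I_U(u:v)$ sum to at most $2x$, so at most one exceeds $x$. The function $\psi_x$ is convex, with $\psi_x(0)=0$ and $\psi_x(x)\le\ln2$. So the other terms sum to at most $2\ln2$. ■

The next proposition bounds the entropy of a random cut when all cuts are expensive. The constant $2$ in it is what gives the square root in Theorem 1.

**Proposition 3.** *Let $g$ be monogamous on $W$, and suppose $g\ge\ell>0$ on all nontrivial subsets. Let $r\in W$ and let $\mathbf A$ be any random subset of $W-r$. Then for $0<q\le1$ the entropy of $\mathbf A$ satisfies*

$$H(\mathbf A)\le q(|W|-1)+\frac2\ell\,\ln\frac4q\cdot\mathbf Eg(\mathbf A).$$

**Proof:** Let $n=|W|$, $F>0$ and $a=2F/\ell$. We first show that

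$$|\{A:g(A)\le F\}|\le2e^{qn}(4/q)^a.\tag{7}$$

For $X\subseteq W$ let $\mathcal F_X=\{A\cap X:g(A)\le F\}$. Suppose $j=|X|\ge2$. The projection of $g$ to $X$ is at most $F$ on $\mathcal F_X$ and at least $\ell$ on singletons. Let $n_v$ be the number of pairs $\{A,A\triangle\{v\}\}$ in $\mathcal F_X$. For each such pair, the frustrations of the projection satisfy $\varphi_v(A)+\varphi_v(A\triangle\{v\})\ge2\ell$. Summing (6) over $\mathcal F_X$ gives $\sum_vn_v\le a|\mathcal F_X|$. Hence some $v\in X$ has

$$|\mathcal F_{X-v}|=|\mathcal F_X|-n_v\ge(1-a/j)\,|\mathcal F_X|.$$

Let $m=\lfloor2a\rfloor+1$. If $n\le m$, then (7) follows from $2^n\le2\cdot4^a$. Otherwise delete vertices until $m$ remain, to get

$$|\mathcal F_W|\le2^m\prod_{j=m+1}^n\Big(1+\frac a{j-a}\Big)\le2\cdot4^a\,(n/a)^a.$$

Since $(qn/a)^a\le e^{qn}$, this proves (7).

Now take $M$ copies $W_1,\dots,W_M$ of $W$ that share only $r$, and put $g_M(A)=\sum_ig(A\cap W_i)$. This function is monogamous on a set of $M(n-1)+1$ elements, and it is at least $\ell$ on nontrivial subsets. Consider $M$ independent copies of $\mathbf A$. By the law of large numbers and the asymptotic equipartition property, at least $e^{M(H(\mathbf A)-o(1))}$ sets have $g_M\le M(\mathbf Eg(\mathbf A)+o(1))$. Apply (7) to $g_M$, take logarithms, divide by $M$, and let $M\to\infty$. ■

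The marginal of a ferromagnet on $U$ need not have pair interactions. Nevertheless, we can find a weighted graph on $U$ whose cuts are controlled by $f_U$.

**Proposition 4.** *There are weights $w_{uv}\ge0$ on the pairs of $U$ whose cut function $w(A)=\sum_{u\in A,\,v\in U\setminus A}w_{uv}$ satisfies*

$$1-e^{-f_U(A)}\le w(A)\le f_U(A)\qquad\text{for all }A\subseteq U.$$

**Proof:** Let $\tau_e=\tanh J_e$. For $E'\subseteq E$, $x\in V$ and $A\subseteq U$ put

$$Y_{E'}(x,A)=\sum_\sigma\sigma_x\prod_{yz\in E'}(1+\tau_{yz}\sigma_y\sigma_z),$$

where $\sigma$ ranges over the configurations equal to $-1$ on $A$ and $+1$ on $U\setminus A$. Expanding the product shows that $|Y_{E'}(x,A)|\le Y_{E'}(x,\emptyset)$. For an edge $e=xy$ of $E'$,

$$Y_{E'}(x,A)=Y_{E'-e}(x,A)+\tau_eY_{E'-e}(y,A).\tag{8}$$

We define a random walk, not depending on $A$, on states $(E',x)$ with $Y_{E'}(x,\emptyset)>0$. A *step* deletes the first edge $e=xy$ of $E'$ at $x$, in a fixed order of the edges. It then moves to $y$ with probability $\tau_eY_{E'-e}(y,\emptyset)/Y_{E'}(x,\emptyset)$, and otherwise stays at $x$. A step is always possible from $x\notin U$, since an isolated vertex outside $U$ has $Y_{E'}(x,\emptyset)=0$.

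A *trip* starts at a vertex of $U$ that still has an edge. It ends after the first step that leaves the walk in $U$. Start with $E'=E$, and make trips until all vertices of $U$ are isolated. Let $w_{uv}$ be twice the expected number of trips whose two ends are $u$ and $v$.

Fix $A$, and let $\xi_u$ be $-1$ on $A$ and $+1$ on $U\setminus A$. Let $N$ be the number of trips whose ends are separated by $A$, so that $w(A)=2\mathbf EN$. Let $f'$ be the value of $f_U(A)$ in the current graph $(V,E')$. By (1), its derivative in each coupling is nonnegative. So $f'$ decreases during the process, from $f_U(A)$ to $0$.

Put $R=Y_{E'}(x,A)/Y_{E'}(x,\emptyset)$. By (8), a step preserves $R$ in conditional expectation. The quantity $m=Re^{f'}$ is the ratio of the means of $\sigma_x$ under the boundary conditions $A$ and $\emptyset$. So $|m|\le1$ by (1), and $m=\xi_x$ when $x\in U$.

Consider a step of a trip that started at $u$. It lowers $f'$ by an amount $\Delta\ge0$ that is known before the random move. The new value $m_{\rm new}$ therefore has conditional expectation $e^{-\Delta}m$, and

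$$\mathbf E\big[\xi_u(m-m_{\rm new})\mid\text{past}\big]\le1-e^{-\Delta}\le\Delta.$$

Over all steps, the terms $\xi_u(m-m_{\rm new})$ add up to $2N$ and the terms $\Delta$ add up to $f_U(A)$. This proves the upper bound.

For the lower bound, let $N'$ count the trips before the current one whose ends are separated by $A$. The process $(-1)^{N'}\xi_uR$ does not change between the end of one trip and the start of the next. It is thus a martingale, which starts at $e^{-f_U(A)}$ and ends at $(-1)^N$. Hence $2\mathbf EN\ge2P(N\text{ is odd})=1-e^{-f_U(A)}$. ■

Call a set *$\delta$-separated* if $d(u,v)\ge\delta$ for all distinct $u,v$ in it. We have $\sum_{\{u,v\}} w_{uv}d(u,v)=\mathbf Ew(\mathbf A_U)$. So Proposition 4 and (2) show that every $\delta$-separated $U$ satisfies

$$\delta\sum_{v\in U}\big(1-e^{-f_U(v)}\big)\le2H(U).\tag{9}$$

## 4 Separated sets of spins

Consider a path whose neighboring spins disagree with a small probability $\delta$. Its vertex set $T$ is $\delta$-separated, and $\sum_vf_T(v)$ is about $2(|T|-1)\ln(1/\delta)$. The following theorem says that this is essentially the largest value possible for a $\delta$-separated set in any ferromagnet.

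**Theorem 2.** *Let $T$ be a nonempty $\delta$-separated set in a ferromagnet, where $c=\ln(1/\delta)\ge1$. Then*

$$\sum_{v\in T}f_T(v)\le(|T|-1)\,(2c+2\ln c+20).$$

**Proof:** Put $\gamma=2\ln c+20$ and $\Gamma=2c+\gamma$, so that $\Gamma+1\le25c$. Define

$$\Phi(U)=\sum_{v\in U}f_U(v),\qquad\Psi(n)=\Gamma(n-1)-\min\{n-1,\Gamma\}.$$

We show that $\Phi(U)\le\Psi(|U|)$ for every nonempty $U\subseteq T$. Let $U$ be a smallest counterexample and $n=|U|$. Then $n\ge2$. We will see that every cut of $U$ is expensive, and that this forces two vertices of $U$ to be close.

*Single vertices.* Let $u\in U$ and $x=f_U(u)$. By minimality and Proposition 2(iv),

$$x+\sum_{v\in U-u}\psi_x(I_U(u:v))=\Phi(U)-\Phi(U-u)>\Gamma-1.\tag{10}$$

By Proposition 2(ii),

$$I_U(u:v)\le2f_{\{u,v\}}(u)=2\ln\frac{1-d(u,v)}{d(u,v)}\le2c.$$

Suppose $x\le2c$. Then the exceptional term in Proposition 2(iv) is at most $\psi_x(2c)\le2c-x+1$. The left side of (10) is then at most $2c+3$, which is too small.

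So $x=2c+y$ with $y>0$. By convexity, $\psi_x(I)\le Ie^{-y}/(2c)$ for $0\le I\le2c$. By (5), the sum in (10) is at most $(x/c)e^{-y}\le(2+y)e^{-y}\le2$. Hence $y>\gamma-3$. The sum is therefore at most $(\gamma-1)e^{3-\gamma}\le1/(\Gamma+1)$, and

$$f_U(u)\ge\Gamma-1-\frac1{\Gamma+1}\qquad\text{for all }u\in U.\tag{11}$$

*All cuts.* Let $X$ be a nontrivial subset of $U$. If $|X|\le\Gamma+1$, then Proposition 2(iii), (11) and minimality give

$$f_U(X)\ge\sum_{v\in X}f_U(v)-\Phi(X)\ge|X|(\Gamma-1)-1-(|X|-1)(\Gamma-1)=\Gamma-2.$$

By symmetry the same bound holds if $|U\setminus X|\le\Gamma+1$. Otherwise apply Proposition 2(iii) to both sides of the cut:

$$2f_U(X)\ge\Phi(U)-\Phi(X)-\Phi(U\setminus X)>\Gamma(n-2)-\Gamma(n-4)=2\Gamma.$$

Thus $f_U\ge\ell:=\Gamma-2$ on all nontrivial subsets.

*A close pair.* Apply Proposition 3 to $f_U$ and $\mathbf A_U$, with $q=4e^{1-\ell/2}$. Together with (2) it gives $H(U)\le qn+(1-2/\ell)H(U)$, that is,

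$$H(U)\le2e\,\ell e^{-\ell/2}\,n.$$

Now (9) gives $\delta\le11\ell e^{-\ell/2}$. But $e^{-\ell/2}=e^{-9}\delta/c$ and $\ell\le25c$, so the right side is less than $\delta$. This is a contradiction. ■

We now apply Theorem 2 to the vertices that a small set can hold in place. For the rest of this section fix $O\subseteq V$ with $1\le|O|\le B$. For $v\notin O$ let $\theta_v=e^{-f_{O+v}(v)}$; these are the odds of $\sigma_v=-1$ given $\sigma_O\equiv+1$. For $0<\theta\le1/e$ put

$$V_\theta=\{v\notin O:\theta_v\le\theta\},\qquad\lambda=\ln(1/\theta).$$

**Proposition 5.** *Every nonempty $T\subseteq V_\theta$ satisfies $\sum_{v\in T}(\lambda-f_T(v))_+\le3B\lambda$.*

**Proof:** By Proposition 2(i), $f_{T\cup O}(v)\ge\lambda$ for all $v\in T$. Remove the vertices of $O$ one at a time. By Proposition 2(iv), each removal increases the sum by at most $\lambda+2\le3\lambda$, since the exceptional vertex contributes at most $\lambda$. ■

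**Proposition 6.** *Let $0<\eta\le1$ and $\delta=e^{11}\lambda\,\theta^{1/2-\eta}$. Every $\delta$-separated $T\subseteq V_\theta$ has $|T|\le2B/\eta$.*

**Proof:** We may assume $|T|\ge2$, so that $\delta\le1$. Apply Theorem 2 with $\delta/e$ in place of $\delta$. Then $c=(\frac12-\eta)\lambda-\ln\lambda-10$, and $2c+2\ln c+20\le(1-2\eta)\lambda$. With Proposition 5 we get

$$\lambda|T|-3B\lambda\le\sum_{v\in T}f_T(v)\le(1-2\eta)\lambda|T|.\qquad■$$

Proposition 6 is enough for Theorem 1(a). For part (b) we need to know that, below the scale $\sqrt\theta$, separated sets grow only like $1/\delta$, as they do on a line.

**Proposition 7.** *There are absolute constants $\theta_*>0$ and $C_0\ge1$ such that the following holds. If $\theta\le\theta_*$ and $\delta\ge C_0\lambda\theta$, then every $\delta$-separated $T\subseteq V_\theta$ has*

$$|T|\le C_0B\big(\lambda^2+\lambda^4\sqrt\theta/\delta\big).$$

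**Proof:** We divide at least half of $T$ into cells of small total entropy, and then apply (9) in each cell. Let $K$ be an absolute constant to be chosen later, and put

$$k=|T|,\quad\delta_0=e^{12}\lambda\sqrt\theta,\quad s=2B\lambda,\quad\Lambda=K\lambda,\quad j_0=\lceil2(3B\lambda+\Lambda s+s)\rceil.$$

Thus $j_0=O(\lambda^2B)$. We show that

$$4j_0\le k\le j_0/\theta\quad\Longrightarrow\quad k=O(\lambda j_0\delta_0/\delta).\tag{12}$$

This suffices. Indeed, for small $\theta$ the bound in (12) is less than $\lfloor j_0/\theta\rfloor$. So no $\delta$-separated subset of $V_\theta$ has exactly that size, and hence none is larger.

*Step 1: the cells.* Let $S$ be a maximal $\delta_0$-separated subset of $T$. By Proposition 6 with $\eta=1/\lambda$, we have $|S|\le s$. Choose a map $p:T\to S$ that fixes $S$ and satisfies $d(v,p(v))\le\delta_0$.

Given $S\subseteq U\subseteq T$ and a partition $\pi$ of $S$, the *cells* are the sets $U\cap p^{-1}(Q)$ for $Q\in\pi$. Put $\kappa=2\Lambda s/k$, and choose $(U,\pi)$ to maximize

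$$\Lambda|\pi|+\kappa|U|-\sum_{\text{cells }D}f_U(D).$$

Comparison with the choice $(T,\{S\})$ gives $\kappa(k-|U|)+\sum_Df_U(D)\le\Lambda s$. Hence

$$|U|\ge k/2,\qquad\sum_Df_U(D)\le\Lambda s.\tag{13}$$

For $S\subseteq X\subseteq U$ write $\mathcal H(X)=\sum_DH(X\cap D)$.

*Step 2: the entropy of $S$.* For a cell $D$ and $A\subseteq D$, let $b(A)$ be the number of $v\in D$ that $A$ separates from $p(v)$. The function $g_D=2f_D+\kappa b$ is monogamous on $D$.

Suppose $A\cap S$ is a nontrivial subset of $D\cap S$. Delete from $U$ the vertices counted by $b(A)$, and split the rest of $D$ according to $A$. This is another admissible choice, with one more cell. By Proposition 2(i) and (ii), the sum over cells increases by at most $I_U(A:D\setminus A)\le2f_D(A)$. So maximality gives $g_D(A)\ge\Lambda$.

We can therefore apply Proposition 3 to the projection of $g_D$ to $D\cap S$, with $\ell=\Lambda$, $q=\theta$, a root $r\in D\cap S$, and the random set $\mathbf A_D\cap S$. By (2), $\mathbf Eg_D(\mathbf A_D)\le2H(D)+\kappa\delta_0|D|$. Summing over the cells and using $\ln(4/\theta)\le2\lambda$, we obtain

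$$\mathcal H(S)\le\theta s+\frac8K\,\mathcal H(U)+8\lambda s\delta_0.\tag{14}$$

*Step 3: deleting vertices.* Let $S\subseteq X\subseteq U$ with $j=|X|>j_0$. By Proposition 5, Proposition 2(i) and (iii), and (13),

$$\sum_D\sum_{v\in X\cap D}\big(\lambda-f_{X\cap D}(v)\big)_+\le3B\lambda+\Lambda s.$$

Call $v\in X\cap D$ *good* if $v\notin S$ and $f_{X\cap D}(v)\ge\lambda-1$. By the choice of $j_0$, at least $j/2$ vertices are good.

Let $v$ be good, and let $W=X\cap D$ be the part of its cell in $X$. Then $\mathcal H(X)-\mathcal H(X-v)=H(\sigma_v\mid\sigma_{W-v})$. Condition on $\sigma_{W-v}$, and let $z\ge0$ be the absolute value of the log-odds of $\sigma_v$. The entropy of $\sigma_v$ is then at most

$$(1+z)e^{-z}=O\Big(\lambda\theta+\frac{(\lambda-1-z)_+}\lambda\Big).$$

(Check the ranges $z\le\lambda/2$, $\lambda/2\le z\le\lambda-2$ and $z\ge\lambda-2$ separately.) With conditional probability at least $1/2$ the spin $\sigma_v$ takes its more likely value, and then its frustration for $f_W$ is $\varphi_v(\mathbf A_W)=f_W(v)-z\ge\lambda-1-z$. Since frustration is nonnegative, it follows that

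$$H(\sigma_v\mid\sigma_{W-v})=O\big(\lambda\theta+\mathbf E\varphi_v(\mathbf A_W)/\lambda\big).$$

By (6) and (2), the expected frustrations in all cells sum to at most $4\mathcal H(X)$. So some good $v$ satisfies

$$\mathcal H(X)-\mathcal H(X-v)\le C_1\Big(\lambda\theta+\frac{\mathcal H(X)}{\lambda j}\Big),$$

where $C_1$ is an absolute constant that does not depend on $K$.

Starting from $U$, delete such vertices until a set $X_0\supseteq S$ of size $j_0$ remains. We have $\ln(k/j_0)\le\lambda$, and we may assume $\lambda\ge2C_1$. So $\prod_{j_0<j\le k}(1-C_1/(\lambda j))^{-1}\le e^{2C_1}$, and

$$\mathcal H(U)\le e^{2C_1}\big(\mathcal H(X_0)+C_1\lambda\theta k\big).\tag{15}$$

Each $v\in X_0$ lies in the same cell as $p(v)$, and $H(\sigma_v\mid\sigma_{p(v)})\le\delta_0\ln(e/\delta_0)\le\lambda\delta_0$. Hence $\mathcal H(X_0)\le\mathcal H(S)+\lambda j_0\delta_0$. Choose $K=16e^{2C_1}$. Then (14) and (15) give

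$$\mathcal H(U)=O(\lambda\theta k+\lambda j_0\delta_0).$$

*Step 4: separation.* For $X=U$, at least $k/4$ vertices are good. Summing (9) over the cells gives

$$\delta k=O(\mathcal H(U))=O(\lambda\theta k+\lambda j_0\delta_0).$$

For large $C_0$, the first term on the right is at most $\delta k/2$. This proves (12). ■

## 5 Proof of Theorem 1

**Proof of Theorem 1:** We may assume that $\varepsilon$ is below a small absolute constant, since otherwise both bounds hold for large $C$. Put $\Lambda=\ln(1/\varepsilon)$.

Take an optimal adaptive strategy, which can be chosen deterministic. Consider a leaf of its decision tree at which the set $Q$ has been queried. By (1), whatever the answers were, any prediction for $v$ at this leaf is wrong with conditional probability at least $P(\sigma_v=-1\mid\sigma_Q\equiv+1)$. Averaging over the leaves, we find a set $O$ with $|O|\le B$ and

$$\sum_v\mu(v)\,P(\sigma_v=-1\mid\sigma_O\equiv+1)\le\varepsilon.$$

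The set $O$ is nonempty because $\varepsilon<1/2$. Each probability in the sum is at most $1/2$, so $\sum_{v\notin O}\mu(v)\theta_v\le2\varepsilon$. By Markov's inequality, the vertices outside $O\cup V_\theta$ have measure at most $2\varepsilon/\theta$.

Suppose we are given thresholds $\theta_1<\dots<\theta_m$ and radii $\delta_1,\dots,\delta_m$. Let $T_j$ be a maximal $\delta_j$-separated subset of $V_{\theta_j}$, and let $S=O\cup T_1\cup\dots\cup T_m$. Every vertex of $V_{\theta_j}$ is within $\delta_j$ of $S$. Therefore

$$\sum_v\mu(v)\,d(v,S)\le\delta_1+\sum_{j=2}^m\frac{2\varepsilon}{\theta_{j-1}}\,\delta_j+\frac{2\varepsilon}{\theta_m}.\tag{16}$$

(a) Let $b_j=\frac\eta2(\frac32)^{j-1}$, and let $m$ be the first index with $b_m\ge1/2$. Then $b_m\le3/4$ and $\sum_j1/b_j\le6/\eta$. Put $\theta_j=\varepsilon^{1-b_j}$. Take $\delta_j$ from Proposition 6, applied to $\theta_j$ with $b_j/12$ in place of $\eta$. Then

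$$|S|\le B+\sum_j\frac{24B}{b_j}=O(B/\eta),\qquad\delta_j\le e^{11}\Lambda\,\varepsilon^{1/2-7b_j/12}.$$

We use the inequality $\Lambda\varepsilon^x\le1/x$, valid for $x>0$. It gives $\delta_1=O(\varepsilon^{1/2-\eta}/\eta)$. For $j\ge2$ we have $\varepsilon/\theta_{j-1}=\varepsilon^{2b_j/3}$, so the $j$-th term of (16) is

$$O\big(\Lambda\varepsilon^{1/2+b_j/12}\big)=O(\sqrt\varepsilon/b_j).$$

The last term of (16) is $2\varepsilon^{b_m}\le2\sqrt\varepsilon$. The total is $O(\varepsilon^{1/2-\eta}/\eta)$.

(b) Put $\theta_j=2^j\varepsilon$, and let $m$ be the last index with $\theta_m\le\theta_*$. Then $m=O(\Lambda)$. Put $\delta_j=2^j\delta$, where

$$\delta=6C_0\big(\Lambda\varepsilon+\Lambda^4B\sqrt\varepsilon/t\big).$$

Proposition 7 applies to every $T_j$, and gives

$$|S|\le B+\sum_{j=1}^mC_0B\Big(\Lambda^2+2^{-j/2}\,\frac{\Lambda^4\sqrt\varepsilon}\delta\Big)\le O(\Lambda^3B)+\frac t2.$$

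This is at most $t$ when $C$ is large. By (16), the error is at most $4m\delta+4\varepsilon/\theta_*=O(\Lambda\delta)$, which is the bound claimed. ■

## 6 Conclusion

We have determined, up to powers of $\ln(1/\varepsilon)$, how much adaptivity can help in predicting an Ising ferromagnet (Theorem 1 and Remark 1). The quadratic gain found in [22] for the chain is essentially the largest on any graph. A polynomial-time nearest neighbor strategy meets this bound (Corollary 1). The underlying reason is that a separated set of spins cannot be held together much more tightly than a path (Theorem 2).

We have not removed the logarithms, and we do not know whether $\mathrm{NN}(CB)\le C\sqrt{\mathrm{AD}(B)}$ holds with an absolute constant $C$. It would also be interesting to know whether Theorem 2 extends to the ferromagnetic Potts model or to percolation. Our proofs of Propositions 1 and 4 are specific to Ising spins.
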